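\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\dist}{\mathrm{dist}}

\title{Online Variance Reduction on Large Datasets:\\ Three Regimes of Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An importance sampling distribution over $n$ datapoints can be learned from bandit feedback with regret $\tilde O(n^{1/3}T^{2/3})$ in $T$ rounds. This guarantee becomes informative only after many passes over the data, and it makes no use of the model that generates the losses. We determine how far it can be improved when the model is known. For every class of at least three binary losses, we characterize the minimax regret up to logarithmic factors. On arbitrarily large datasets only three rates occur: $T^{2/3}$, $T^{4/5}$ and $T$. For logistic regression in dimension $d\ge5$ the minimax regret is $\Theta((d\ln(eT/d))^{1/5}T^{4/5})$, so no function of $d$ can take the place of $n$ in the original bound. For $k$-Means, in contrast, $n$ can be replaced by $k$ in every dimension.
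\end{abstract}

\section{Introduction}

Stochastic solvers for empirical risk minimization access an average of $n$ terms through one sampled term at a time, and their progress depends on the variance of the resulting estimates. Importance sampling lowers this variance by favoring points with large gradients \citep{zhao2015}. Since the gradients change during optimization, \citet{namkoong2017} and \citet{salehi2017} proposed to learn the sampling distribution with a bandit algorithm. \citet{borsos2018} gave the first such algorithm that competes with every fixed distribution. They proved an expected regret of $\tilde O(n^{1/3}T^{2/3})$ and asked whether this is tight.

The bound beats the trivial one only for $T\gg n$, while the intended application is a few passes over a very large dataset. The factor $n^{1/3}$ arises because the adversary may choose any bounded vector of $n$ losses. In the two experiments of \citet{borsos2018}, logistic regression and $k$-Means, this vector is a known function of a parameter whose size is unrelated to $n$. One might therefore expect that $n$ can be replaced by the number of parameters. We show that this is false for the first experiment, and that something stronger is true for the second.

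The closest lower bound is due to \citet{carpentier2012}. It concerns stratified sampling with unrelated strata and, in our normalization, has order $n^{1/3}T^{2/3}$. The closest upper bound is due to \citet{borsos2019}, who remove $n$ by competing only with mixtures of a few prescribed distributions. Their bound also has exponent $4/5$, but it is for this restricted comparator. Other improvements rely on slowly moving iterates \citep{elhanchi2020} or, for two arms, on second moments bounded away from zero \citep{chen2025}. We keep the whole simplex as the comparator and allow the parameter to move arbitrarily. Our contributions are
\begin{itemize}
\item lower and upper bounds that match up to logarithmic factors for every class of at least three binary losses and all $n$ and $T$, and the resulting trichotomy between $T^{2/3}$, $T^{4/5}$ and $T$;
\item the minimax regret, up to a constant factor, for the logistic and hinge losses on large datasets;
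\item the rate $\tilde\Theta(k^{1/3}T^{2/3})$ for $k$-Means, with no dependence on $n$ or on the dimension.
\end{itemize}
The lower bounds use i.i.d.\ losses, and the upper bounds hold against non-oblivious adversaries. The samplers behind the upper bounds serve to show that the lower bounds are tight. They are not computationally efficient.

Our hard instances follow \citet{carpentier2012} in combining frequent losses on one half of the data with rare losses on the other. The new point is that rare losses can be spread over time, so a simple class can imitate a union of many of its members. For the upper bounds, the main difficulty is that the accuracy needed at a point and the feedback available there both depend on its unknown sampling probability. We resolve this with two levels of aggregation.

Section~\ref{sec:setup} defines the problem and states the characterization. Sections~\ref{sec:lower} and~\ref{sec:upper} prove its two halves. Section~\ref{sec:apps} treats linear classification and $k$-Means. The proofs of the lemmas are in the appendix.

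\section{Motivation and Problem Definition}\label{sec:setup}

Let $\cL$ be a class of functions from a domain $\cX$ to $[0,1]$. For SGD, $\cL$ contains one function for each parameter $w$, which maps a point to the norm of its gradient at $w$. A dataset is a list $x_1,\dots,x_n\in\cX$, possibly with repetitions. We write $\ell(i)=\ell(x_i)$ and
\[
Ph=\frac1n\sum_{i=1}^n h(i),\qquad P_Vh=\frac1n\sum_{i\in V}h(i)\quad\text{for }V\subseteq[n].
\]
A \emph{density} is a function $q\ge0$ on $[n]$ with $Pq=1$. If $\Pr(I=i)=q(i)/n$, the importance-weighted estimate $\ell(I)/q(I)$ has second moment $P(\ell^2/q)$. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. The following is the protocol of \citet{borsos2018}, with the adversary restricted to $\cL$.

\begin{framed}
\noindent\textbf{Online Variance Reduction over a Loss Class}\\
\textbf{Input}: the class $\cL$, the dataset, and the horizon $T$.\\
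\textbf{for} $t=1,\dots,T$ \textbf{do}\\
\hspace*{1em} The player selects a density $q_t$.\\
\hspace*{1em} The adversary, knowing the past and $q_t$, selects $\ell_t\in\cL$.\\
\hspace*{1em} The player draws $I_t\sim q_t/n$, pays $P(\ell_t^2/q_t)$, and observes only $\ell_t(I_t)$.\\
\textbf{end for}
\end{framed}

Let $g=(\frac1T\sum_t\ell_t^2)^{1/2}$. By the Cauchy--Schwarz inequality the best fixed density is proportional to $g$, so
\[
\regret_T=\sum_{t=1}^TP(\ell_t^2/q_t)-T(Pg)^2 .
\]
We study the minimax values
\[
R_{n,T}(\cL)=\sup_{\text{datasets of size}\le n}\ \inf_{\text{player}}\ \sup_{\text{adversary}}\E[\regret_T],
\qquad R_T(\cL)=\sup_nR_{n,T}(\cL).
\]
Uniform sampling gives $R_T(\cL)\le T$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\wedge,\vee$ denote minimum and maximum. The notation $\tilde O,\tilde\Theta$ hides powers of $\ln T$.

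\subsection{What Should Replace $n$?}

Suppose that $\cL$ is binary, and identify its members with subsets of $\cX$. The gradient norms of the hinge loss on unit vectors are an example. Define
\[
u_m=\text{the VC dimension of }\{F_1\cup\dots\cup F_m:\ F_1,\dots,F_m\in\cL\},
\]
where the $F_j$ need not be distinct. These numbers determine the regret.

\begin{theorem}\label{thm:main}
Let $\cL$ be a binary class with at least three members. For $n\ge2$ and $T\ge1$, put
\[
\rho=\sup_{m\ge1}\ \min\Big\{\frac{T}{\sqrt m},\ (u_m\wedge n)^{1/3}\,T^{2/3}\Big\}.
\]
Then $c\rho\le R_{n,T}(\cL)\le C\rho\ln^4(2T)$.
\end{theorem}

Call a finite set $S\subseteq\cX$ a \emph{star} if for each $x\in S$ some $F\in\cL$ has $F\cap S=\{x\}$. Let $s$ be the supremum of the sizes of stars. This is the star number of \citet{hanneke2015}, centered at the zero function; see also \citet{hanneke2024}.

\begin{corollary}\label{cor:tri}
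For every binary class $\cL$ with at least three members, as $T\to\infty$,
\[
R_T(\cL)=\begin{cases}
\tilde\Theta(T^{2/3})&\text{if }s<\infty,\\
\tilde\Theta(T^{4/5})&\text{if }s=\infty\text{ and the VC dimension is finite},\\
\Theta(T)&\text{if the VC dimension is infinite}.
\end{cases}
\]
\end{corollary}

For example, intervals on the line have rate $T^{4/5}$, while their complements have $s=2$ and rate $T^{2/3}$. These distinctions are caused by the bandit feedback. With full information, the regret is $O(\sqrt T)$ for every class and every $n$ \citep[Theorem~3]{borsos2018}.

\section{The Lower Bound}\label{sec:lower}

In this section we prove the following bound and deduce the first half of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
If $\cL$ is binary, $n\ge2$ and $u_m\ge2$, then
\[
R_{n,T}(\cL)\ge c\min\{T/\sqrt m,\ (u_m\wedge n)^{1/3}T^{2/3}\}.
\]
\end{theorem}

We first describe the idea. Half of the dataset is \emph{heavy} and often has a large loss. The other half consists of $u$ \emph{light} points, and those in an unknown subset have loss one with probability $\sigma^2$. A good sampler spends a fraction of about $\sigma$ of its draws on light points, so it sees about $\sigma^3T$ nonzero losses there. If this is much less than $u$, it cannot find the subset and loses about $\sigma$ per round. For the class of singletons one can afford $\sigma^2\approx1/u$, which leads to $\sigma\approx T^{-1/5}$.

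The next lemma makes this precise, in a form that also covers real-valued feedback.

\begin{lemma}\label{lem:test}
Consider a dataset of size $2u$ whose light points are $1,\dots,u$. Fix $\omega\in[1/\sqrt2,1]$ and $0<\sigma\le\frac14\min\{1,(u/T)^{1/3}\}$. For each $A\subseteq[u]$, let $B_A\subseteq A$ satisfy $|A\setminus B_A|\le u/8$, and let $h_A$ equal $\sigma\one_{B_A}$ on the light points and $\omega$ on the others. Let $\nu_A$ be distributions on $\cL$ such that, for some laws $\pi_i$ not depending on $A$,
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\text{law of $\ell(i)$ under $\nu_A$}\,\big\|\,\pi_i\big)\le2\sigma^2\one\{i\le u\}+\frac1{100T}.
\end{equation}
If $A$ is uniform and the losses are i.i.d.\ from $\nu_A$, then every player satisfies
\begin{equation}\label{eq:excess}
\E\sum_{t=1}^T\big(P(h_A^2/q_t)-(Ph_A)^2\big)\ge\frac{\sigma T}{288}.
\end{equation}
\end{lemma}

Suppose in particular that each $\ell(i)$ is Bernoulli with mean $h_A^2(i)$ under $\nu_A$. Then \eqref{eq:kl} holds with $\pi_i=\mathrm{Ber}(\sigma^2)$ on light points and $\pi_i=\mathrm{Ber}(\omega^2)$ on heavy points, because $-\ln(1-\sigma^2)\le2\sigma^2$. Moreover, the left side of \eqref{eq:excess} is the expected regret against the fixed density $h_A/Ph_A$. Hence some $\nu_A$ forces $\E[\regret_T]\ge\sigma T/288$. It remains to realize these Bernoulli marginals inside $\cL$.

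\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $u=\min\{u_m-1,\lfloor n/2\rfloor\}\ge(u_m\wedge n)/3$. Let $S=\{x_0,x_1,\dots,x_u\}$ be shattered by $m$-fold unions. The dataset consists of $x_1,\dots,x_u$ and $u$ copies of $x_0$. A \emph{trace} is a set $F\cap S$ with $F\in\cL$. Every subset $A'$ of $S$ is a union of $m$ traces, so it contains a trace of size at least $|A'|/m$. In particular, $\emptyset$ and $\{x_0\}$ are traces.

Given $A\subseteq\{x_1,\dots,x_u\}$, repeatedly remove a largest trace contained in what is left of $A$. After $3m$ steps we have disjoint, possibly empty, traces $F_1,\dots,F_{3m}$. Their union $B_A$ satisfies
\[
|A\setminus B_A|\le(1-1/m)^{3m}u\le u/8.
\]
Let $\sigma=\frac14\min\{m^{-1/2},(u/T)^{1/3}\}$. The distribution $\nu_A$ selects $\{x_0\}$ with probability $1/2$, each $F_j$ with probability $\sigma^2$, and $\emptyset$ otherwise. This is possible since $3m\sigma^2<1/2$. By disjointness the marginals are the required ones, with $\omega^2=1/2$.
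\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Theorem~\ref{thm:lower} covers every $m$ with $u_m\ge2$. For $u_m=1$ it suffices to show $R_{2,T}(\cL)\ge cT^{2/3}$. We apply Lemma~\ref{lem:test} with $u=1$, $B_A=A$ and $\sigma=\frac14T^{-1/3}$.

Suppose that two distinct members intersect, and name them $F,F'$ so that $F'\not\subseteq F$. Take $x_0\in F\cap F'$ and $x_1\in F'\setminus F$. Play $F'$ with probability $\sigma^2|A|$ and $F$ otherwise, so that $\omega=1$.

Otherwise the members are pairwise disjoint. Take two nonempty members $F\ni x_0$ and $F'\ni x_1$, and a third member $F''$. Play $F$ with probability $1/2$, $F'$ with probability $\sigma^2|A|$, and $F''$ otherwise.
\end{proof}

\section{The Upper Bounds}\label{sec:upper}

Let $\cG$ be the set of functions $(\E_{\ell\sim\nu}\ell^2)^{1/2}$, where $\nu$ ranges over finitely supported distributions on $\cL$. The function $g$ in the definition of the regret belongs to $\cG$. Our samplers approximate $\cG$ by finitely many experts and aggregate them.

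The aggregation rule has a region $V\subseteq[n]$, a finite set of experts $\cE$ and a rate $\eta>0$. All weights start at $w_1(\alpha)=1$. In round $t$, expert $\alpha$ proposes $q_{t,\alpha}:V\to(0,\infty)$, and the rule outputs their weighted average $\bar q_t$. A function $f_t:V\to[0,1]$ is then fixed, and $I_t$ is drawn from a positive density $q_t$, which may differ from $\bar q_t$. If $I_t\notin V$ the weights do not change. Otherwise,
\begin{equation}\label{eq:update}
w_{t+1}(\alpha)=w_t(\alpha)\left(1+\frac{\eta f_t}{q_t\bar q_t}\cdot\frac{q_{t,\alpha}-\bar q_t}{q_{t,\alpha}+\bar q_t}\right),
\end{equation}
with all functions evaluated at $I_t$. This is the Prod update \citep{cesa2007} applied to the cost at the midpoint of $q_{t,\alpha}$ and $\bar q_t$, a device used by \citet{hoeven2023}. Like the method of \citet{borsos2019}, it exploits the curvature of the cost.

\begin{lemma}\label{lem:agg}
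Assume that $2\eta f_t\le q_t\bar q_t$ on $V$ in every round, and let
\[
X=\max_{\alpha\in\cE}\sum_{t=1}^TP_V\left(\frac{f_t}{\bar q_t}-\frac{f_t}{q_{t,\alpha}}\one\{q_{t,\alpha}<5\bar q_t\}\right).
\]
Then $\E\exp(\eta X/2)\le|\cE|^2$. In particular, $\E X\le(4/\eta)\ln|\cE|$.
\end{lemma}

Because of the indicator, an expert is not charged at points to which the average gives much less mass than the expert proposed. This will matter in Section~\ref{sec:two}.

\subsection{Classes of Finite Pseudo-Dimension}

Recall that the pseudo-dimension of a real-valued class is the VC dimension of the sets $\{(x,r):\ell(x)>r\}$. Squaring non-negative functions does not change it, and for a binary class it equals the VC dimension.

\begin{theorem}\label{thm:pdim}
If $\cL$ has pseudo-dimension at most $d$, where $d\ge1$, then for every integer $m\ge2$,
\[
R_T(\cL)\le3T/\sqrt m+Cdm^2\ln m .
\]
\end{theorem}

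\begin{proof}
By \citet{haussler1995}, a $[0,1]$-valued class of pseudo-dimension at most $d$ contains an $\epsilon$-cover in $L_1(P)$ of size at most $e(d+1)(2e/\epsilon)^d$. Take such a cover of $\{\ell^2:\ell\in\cL\}$ with $\epsilon=m^{-2}$. For every $m$-tuple $\tilde f_1,\dots,\tilde f_m$ from the cover, form an expert that always proposes $h/Ph$, where
\[
h^2=(1+\tilde f_1+\dots+\tilde f_m)/m .
\]
All proposals are at least $(2m)^{-1/2}$. Run \eqref{eq:update} with $V=[n]$, $f_t=\ell_t^2$, $q_t=\bar q_t$ and $\eta=1/(4m)$. By Lemma~\ref{lem:agg}, the expected regret against the best expert in hindsight is at most $Cdm^2\ln m$.

To find a good expert we use Maurey's sampling argument \citep{pisier1981}. Fix the realized losses, draw $\varphi_0,\dots,\varphi_m$ independently and uniformly from $\ell_1^2,\dots,\ell_T^2$, and put $\psi=(1+\varphi_1+\dots+\varphi_m)/m$. At every point, exchangeability gives
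\[
\E\frac{g^2}{\psi}=m\,\E\frac{\varphi_0}{1+\varphi_1+\dots+\varphi_m}\le m\,\E\frac{\varphi_0}{\varphi_0+\dots+\varphi_m}\le1 .
\]
By Jensen's inequality, $\E[g^2/\sqrt\psi]\le g$ and $\E\sqrt\psi\le g+m^{-1/2}$. The map $y\mapsto g^2/\sqrt y+\sqrt y$ is $m^{3/2}$-Lipschitz on $y\ge1/m$. Replacing each $\varphi_j$ by its neighbor in the cover therefore shows that some expert satisfies
\[
P(g^2/h)+Ph\le2Pg+2m^{-1/2}.
\]
Its average cost is $Ph\cdot P(g^2/h)\le(Pg+m^{-1/2})^2\le(Pg)^2+3m^{-1/2}$.
\end{proof}

\subsection{A Sampler with Two Levels}\label{sec:two}

To reach the exponent $2/3$ we approximate $g$ in relative error. Let $\theta=2^{-J}$ for an integer $J\ge1$, and write $g_\theta=g\vee\theta$. For $K\ge1$, call a dataset \emph{$(K,\theta)$-compressible} if the following holds for every $\epsilon\in[\sqrt\theta,1]$ and every list of $N\ge1$ of its points, with repetitions allowed. The functions in $\cG$ can be assigned codes, taking at most
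\[
\exp\big(K\epsilon^{-4}\ln^2(2N)\big)
\]
values, so that $|\ln g_\theta-\ln g'_\theta|\le\epsilon$ on the list whenever $g$ and $g'$ have the same code.

\begin{theorem}\label{thm:two}
On a $(K,\theta)$-compressible dataset, the sampler below satisfies
\[
\E[\regret_T]\le60\,\theta T+CK\theta^{-2}\ln^3(K/\theta).
\]
\end{theorem}

Where $g\approx a$, a relative error $\epsilon$ costs about $a\epsilon^2$ per round, so accuracy $\epsilon^2=\theta/a$ is enough. This requires about $K(a/\theta)^2$ bits. If we sample these points with density about $a$, each bit costs about $a^{-2}$ in regret, and the total is $K\theta^{-2}$ at every scale. The outer level of the sampler guesses the scale of each point, and the inner level refines that guess. An inner learner may receive too few samples while its guess has little weight. The indicator in Lemma~\ref{lem:agg} pays for this, in the spirit of the negative regret terms of \citet{agarwal2017}.

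We first remove the dependence on the size of the list, using the subsampling argument of \citet{dudley1978}. Let $a_j=2^j\theta$ and $\epsilon_j=2^{-j/2}$ for $0\le j\le J$.

\begin{lemma}\label{lem:cover}
Let $H=CK\ln^2(K/\theta)$. On a $(K,\theta)$-compressible dataset there are sets $\cN_0,\dots,\cN_J$ of functions $[n]\to[\theta,1]$, with $\ln|\cN_j|\le4^jH$, that have the following property. For every $g\in\cG$ and every $j$, some $h_j\in\cN_j$ satisfies $|\ln h_j-\ln g_\theta|\le\epsilon_j$ outside a set of at most $\theta^3n$ indices.
\end{lemma}

An \emph{outer expert} is a tuple $\alpha=(h_0,z_0,\dots,z_J)$ with $h_0\in\cN_0$, $z_j\in\{\theta^2,2\theta^2,\dots,1\}$ and $Z=\sum_jz_j\le2$. It partitions $[n]$ into the layers
\[
V_j=\{i:a_j\le h_0(i)<2a_j\}.
\]
A function on $V_j$ is \emph{admissible} for $\alpha$ if it equals $h\vee(a_j/3)$ for some $h\in\cN_j$ and $P_{V_j}(h\vee(a_j/3))\le z_j$. Let $\cE$ be the set of outer experts that have an admissible function on every layer. Then $\ln|\cE|\le H+2(J+1)\ln(1/\theta)\le CH$.

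\begin{framed}
\noindent\textbf{Two-Level Sampler.} In round $t$:
\begin{enumerate}
\item For each $\alpha\in\cE$ and each $j$, an inner copy of \eqref{eq:update} on $V_j$, with rate $\eta_j=a_j^2/360$, averages the proposals $h/Z$ over all admissible $h$. Together, these averages define $q_{t,\alpha}$ on $[n]$.
\item An outer copy on $[n]$, with rate $\eta=\theta^2/8$, averages the $q_{t,\alpha}$ into $\bar q_t$.
\item Draw $I_t$ from the density $q_t=\bar q_t/P\bar q_t$ and observe $\ell_t(I_t)$.
\item Update the outer copy with $f_t=\ell_t^2$. Update the inner copies of $\alpha$ with $f_{t,\alpha}=\ell_t^2\,\one\{q_{t,\alpha}<5\bar q_t\}$.
\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:approx}
For every $g\in\cG$ there are $\alpha\in\cE$ and a function $h$ on $[n]$, admissible for $\alpha$ on every layer, such that $Z\cdot P(g^2/h)\le(Pg)^2+60\theta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
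Admissibility gives $Pq_{t,\alpha}\le1$, and $q_{t,\alpha}\ge(\theta/2)\vee(a_j/6)$ on $V_j$. Thus $q_t\ge\bar q_t\ge\theta/2$, so Lemma~\ref{lem:agg} applies to the outer copy. At a point of $V_j$ with $f_{t,\alpha}>0$ we have $q_t>q_{t,\alpha}/5$, and hence
\[
q_tq_{t,\alpha}\ge a_j^2/180=2\eta_j .
\]
So the lemma applies to every inner copy too. Denote the corresponding random variables by $X$ and $X_{\alpha,j}$.

For the realized $g$, take $\alpha$ and $h$ from Lemma~\ref{lem:approx}. Then
\[
\sum_tP\frac{\ell_t^2}{q_t}\le\sum_tP\frac{\ell_t^2}{\bar q_t}
\le X+\sum_tP\frac{f_{t,\alpha}}{q_{t,\alpha}}
\le X+\sum_jX_{\alpha,j}+TZ\cdot P\frac{g^2}{h}.
\]
Consequently,
\[
\regret_T\le\underbrace{X}_{\rm(A)}+\underbrace{\sum_{j=0}^J\max_{\alpha\in\cE}X_{\alpha,j}}_{\rm(B)}+60\,\theta T .
\]
Lemma~\ref{lem:agg} bounds the expectation of (A) by $CH\theta^{-2}$. For (B), its exponential moment bound and Jensen's inequality give
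\[
\E\max_\alpha X_{\alpha,j}\le\frac2{\eta_j}\ln\big(|\cE|\,|\cN_j|^2\big)\le\frac{C4^jH}{4^j\theta^2}.
\]
Summing over the $J+1\le C\ln(K/\theta)$ layers completes the proof.
\end{proof}

For binary classes, compressibility is controlled by the same unions that appear in the lower bound.

\begin{lemma}\label{lem:binary}
Let $\cL$ be binary with at least two members, and let $m=\theta^{-2}$. Every dataset of size at most $n$ is $(CJ(u_m\wedge n),\theta)$-compressible.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
If $\rho>T/4$, use uniform sampling. Otherwise choose $\theta=2^{-J}\in(\rho/T,2\rho/T]$ and let $m=\theta^{-2}$. Since $T/\sqrt m>\rho$, the definition of $\rho$ forces $(u_m\wedge n)^{1/3}T^{2/3}\le\rho$. Hence $u_m\wedge n\le\theta^3T$. Also $\theta\ge T^{-1/3}$, because $\rho\ge T^{2/3}$. Lemma~\ref{lem:binary} and Theorem~\ref{thm:two} now give regret at most $C\theta T\ln^4(2T)$.
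\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tri}]
A set shattered by unions is a star, so $1\le u_m\le s$. Theorem~\ref{thm:main} then gives the first case. Any $m$ points of a star of size $m+1$ are shattered by $m$-fold unions, so $s=\infty$ implies $u_m\ge m$. The second case follows from Theorems~\ref{thm:lower} and~\ref{thm:pdim} with $m=\lceil T^{2/5}\rceil$. For the third case, take $m=1$ and $n\ge T$ in Theorem~\ref{thm:lower}.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Linear Classification}

Let $\cX$ be the unit ball of $\reals^d$, with labels absorbed into the signs of the points. The gradient norms of the hinge loss and of the logistic loss are, respectively,
\[
\ell_w(x)=\|x\|\,\one\{\langle w,x\rangle<1\}
\qquad\text{and}\qquad
\ell_w(x)=\frac{\|x\|}{1+\exp\langle w,x\rangle},\qquad w\in\reals^d.
\]

\begin{theorem}\label{thm:linear}
Let $T\ge d\ge5$, $\Lambda=\ln(eT/d)$ and $n_*=(d\Lambda)^{3/5}T^{2/5}$. For both classes and all $n\ge2$,
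\[
c\,(n\wedge n_*)^{1/3}T^{2/3}\le R_{n,T}(\cL)\le C\,n_*^{1/3}T^{2/3}.
\]
In particular, $R_T(\cL)=\Theta\big((d\ln(eT/d))^{1/5}\,T^{4/5}\big)$.
\end{theorem}

Thus, for $n\le n_*$, knowing the model and the features improves the bound of \citet{borsos2018} by logarithmic factors at most. Beyond $n_*$, the regret stops growing with $n$.

\begin{proof}
Let $m=2\vee\lceil(T/(d\Lambda))^{2/5}\rceil$. Up to absolute constants,
\[
\ln m\asymp\Lambda,\qquad dm\ln m\asymp n_*,\qquad T/\sqrt m\asymp dm^2\ln m\asymp n_*^{1/3}T^{2/3}.
\]
For fixed $x$ and $r$, the set $\{w:\ell_w(x)>r\}$ is empty, all of $\reals^d$, or a halfspace. Since $d+1$ halfspaces cannot cut $\reals^d$ into $2^{d+1}$ parts, the pseudo-dimension is at most $d$. Theorem~\ref{thm:pdim} gives the upper bound.

\citet{csikos2019} proved that, for $D\ge4$, the $m$-fold unions of halfspaces in $\reals^D$ have VC dimension at least $cDm\ln m$. Take $D=d-1$ and a largest shattered set, and map it to unit vectors by $z\mapsto(z,1)/\|(z,1)\|$. Call the image $S$. Each halfspace trace $F\subseteq S$ has a vector $w_F$ such that $\langle w_F,x\rangle$ is negative on $F$ and larger than $1$ on $S\setminus F$. For the hinge loss, $\ell_{w_F}=\one_F$ on $S$, and Theorem~\ref{thm:lower} gives the lower bound.

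For the logistic loss, a single exact observation might identify $F$. We prevent this by randomizing the norm of the weights. Draw $F$ as in the proof of Theorem~\ref{thm:lower}, draw an independent Gaussian $G$ with mean and variance $b^2$, and play $w=e^Gw_F$. Then $\ell_w(x_i)$ is a fixed function of the pair
\[
\big(\one_F(x_i),\ G+\ln|\langle w_F,x_i\rangle|\big).
\]
Let $\pi_i$ be the law of this function at $(Y,G)$, where $Y$ is independent of $G$ and has the Bernoulli reference law of Section~\ref{sec:lower}. By data processing, the chain rule and convexity, the divergence in \eqref{eq:kl} is at most
\[
2\sigma^2\one\{i\le u\}+\max_F\frac{\ln^2|\langle w_F,x_i\rangle|}{2b^2}.
\]
So Lemma~\ref{lem:test} applies when $b$ is large.

As $b\to\infty$, the function $\tilde h_A=(\E\ell_w^2)^{1/2}$ converges to $h_A$. Given $\delta\in(0,1)$, we can therefore ensure $\tilde h_A^2\ge(1-\delta)h_A^2$ and $(P\tilde h_A)^2\le(Ph_A)^2+\delta$ for all $A$. By \eqref{eq:excess}, the expected regret against $\tilde h_A/P\tilde h_A$ is at least $(1-\delta)\sigma T/288-2\delta T$. Letting $\delta\to0$ gives the same bound as for the hinge loss.
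\end{proof}

\subsection{$k$-Means}

Let $\cX$ be the ball of radius $1/2$ around the origin in $\reals^d$. Up to a factor of two, the gradient norm of the $k$-Means cost is
\[
\ell_Q(x)=\dist(x,Q),\qquad Q\subseteq\cX,\quad1\le|Q|\le k .
\]
This class has $kd$ parameters, yet its effective size is only $k$. The reason is that the points with $g\le a$ lie in $O(k)$ balls of radius $4a$. Within one ball, all points have their rare large losses in the same rounds, so the adversary cannot assign these losses to many points separately.

\begin{lemma}\label{lem:kmeans}
For the $k$-Means class, every dataset is $(CkJ^2,\theta)$-compressible.
\end{lemma}

\begin{theorem}\label{thm:kmeans}
Let $T\ge k\ge2$. For the $k$-Means class in any dimension,
\[
R_T(\cL)\le Ck^{1/3}T^{2/3}\ln^5(2T).
\]
If $d\ge C\ln k$, then also $R_T(\cL)\ge ck^{1/3}T^{2/3}$.
\end{theorem}

\begin{proof}
If $T<8k$, uniform sampling gives the upper bound. Otherwise apply Lemma~\ref{lem:kmeans} and Theorem~\ref{thm:two} with $\theta$ within a factor of two of $(k/T)^{1/3}$.

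For $d\ge C\ln k$ there are $k$ sign vectors at pairwise Hamming distance at least $d/4$. After scaling, they form a set $S$ of points of norm $1/2$ at pairwise distance at least $1/2$. For nonempty $F\subseteq S$, the centers $Q=\{0\}\cup(S\setminus F)$ give $\ell_Q=\frac12\one_F$ on $S$, and $Q=S$ gives zero loss. So the class contains a copy of $\{0,1\}^k$ scaled by $1/2$. This scales the regret by $1/4$, and Theorem~\ref{thm:lower} applies with $m=1$.
\end{proof}

\section{Conclusion and Future Work}

We determined how much the guarantee of \citet{borsos2018} can gain from knowledge of the loss class. For binary losses, the dataset size is replaced by the VC dimension of unions, and no exponent other than $2/3$, $4/5$ and $1$ occurs. The two models in their experiments fall into different regimes: $k$-Means has exponent $2/3$ and logistic regression has exponent $4/5$.

Our samplers maintain exponentially many experts, and it is open whether efficient ones attain the same rates. Our lower bounds are for the adversarial protocol. They use parameter sequences that do not converge and, for linear classification, weights of large norm. It would be interesting to know the rates under a small norm bound, or along the trajectory of a specific solver.

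\appendix

\section{Proof of Lemma~\ref{lem:test}}

Let $q$ be the density played in an independent, uniformly random round. Put $Z=Ph_A\in[1/3,1]$ and
\[
\xi=\frac{(h_A-Zq)^2}{q}\ge0,\qquad\text{so that}\qquad P\xi=P(h_A^2/q)-Z^2 .
\]
Assume, for a contradiction, that $\Delta=\E P\xi<\sigma/288$.

\paragraph{Step 1: the player's density reveals $A$.}
Let $\hat A=\{i\le u:q(i)\ge\sigma/2\}$. If $i\in B_A\setminus\hat A$, then $\xi(i)\ge\sigma/2$. If $i\in\hat A\setminus B_A$, then $\xi(i)=Z^2q(i)\ge\sigma/18$. Therefore
\[
\E|\hat A\,\triangle\,A|\le\frac{18}{\sigma}\cdot2u\Delta+\frac u8\le\frac u4 .
\]
Let $\mathsf h$ be the binary entropy in nats. By subadditivity of entropy and concavity of $\mathsf h$, the conditional entropy of $A$ given $\hat A$ is at most $u\,\mathsf h(1/4)$. So the mutual information satisfies
\[
I(A;\hat A)\ge u\big(\ln2-\mathsf h(1/4)\big)\ge0.13\,u .
\]

\paragraph{Step 2: the feedback carries less information.}
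Since $\xi\ge Z^2q-2Zh_A$, we have $q\le9\xi+6\sigma$ on the light points. The expected number of draws of light points is thus at most $T(9\Delta+3\sigma)\le3.05\,\sigma T$.

Consider the transcript of the game, including the player's randomness and the random round. Its mutual information with $A$ is at most the average divergence of its conditional law from any fixed law. As the fixed law, take the transcript of the same player when each draw of $i$ is answered independently from $\pi_i$. The chain rule, \eqref{eq:kl} and $\sigma^3T\le u/64$ give
\[
I(A;\hat A)\le2\sigma^2\cdot3.05\,\sigma T+0.01\le0.11\,u .
\]
This contradicts Step 1.\qed

\section{Proofs for the Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:agg}}

Fix a round and an expert. At a point of $V$, write
\[
y=\frac{q_{t,\alpha}}{\bar q_t},\qquad v=\frac{y-1}{y+1}\in(-1,1),\qquad\beta=\frac{\eta f_t}{q_t\bar q_t}\in[0,\tfrac12].
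\]
If this point is drawn, the weight is multiplied by $1+\beta v>0$. The weighted average of $y$ over the experts is $1$, and $v$ is a concave function of $y$ that vanishes at $1$. Hence the total weight never increases, and $w_{T+1}(\alpha)\le|\cE|$.

The quantity $v/(1+\beta v)$ is non-increasing in $\beta$. Thus
\[
1-\frac1{1+\beta v}\ge\frac{\beta v}{1+v/2}=\frac\beta2\cdot\frac{4(y-1)}{3y+1}\ge\frac\beta2\Big(1-\frac{\one\{y<5\}}y\Big).
\]
For $y\ge5$ the last step is immediate. For $y<5$ it follows from
\[
\frac{4(y-1)}{3y+1}-\frac{y-1}y=\frac{(y-1)^2}{y(3y+1)}.
\]
Let $r_t(\alpha)$ be the $t$-th summand in the definition of $X$. Averaging over $I_t$, conditionally on everything that precedes the draw, gives
\[
\E_t\frac{w_t(\alpha)}{w_{t+1}(\alpha)}\le1-\frac\eta2r_t(\alpha)\le\exp\Big(-\frac\eta2r_t(\alpha)\Big).
\]
So $M(\alpha)=\exp(\frac\eta2\sum_tr_t(\alpha))/w_{T+1}(\alpha)$ has expectation at most one. Finally, $\exp(\eta X/2)\le|\cE|\sum_\alpha M(\alpha)$. The bound on $\E X$ follows from Jensen's inequality.\qed

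\subsection{Proof of Lemma~\ref{lem:cover}}

Fix $j$. Say that an index \emph{separates} $g$ and $g'$ if $|\ln g_\theta-\ln g'_\theta|>\epsilon_j$ there. Call $g,g'$ \emph{far} if more than $\theta^3n$ indices separate them. Consider $M\ge2$ pairwise far functions in $\cG$, and let $y=\ln M$.

Draw $N=\lceil2y/\theta^3\rceil\le3y/\theta^3$ indices independently and uniformly. A given pair is separated by none of them with probability at most $\exp(-\theta^3N)\le M^{-2}$. So some list separates all pairs, and the $M$ functions have distinct codes for that list. With $K'=4^jK\le K\theta^{-2}$ and $B=6\theta^{-3}$, this yields
\[
y\le K'\ln^2(By).
\]
Since $\ln^2x\le3\sqrt x$ for $x\ge1$, we get $y\le9K'^2B$. Substituting back gives $y\le K'\ln^2(9K'^2B^2)\le4^jH$. Now take a maximal family of pairwise far functions $g$, and let $\cN_j$ consist of the corresponding $g_\theta$.\qed

\subsection{Proof of Lemma~\ref{lem:approx}}

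Take $h_0,\dots,h_J$ from Lemma~\ref{lem:cover}, and let $W$ be the union of their exceptional sets. Then $|W|/n\le(J+1)\theta^3\le\theta^2$. Define the layers from $h_0$, and put $h=h_j\vee(a_j/3)$ on $V_j$.

On $V_j\setminus W$ we have $|\ln h_0-\ln g_\theta|\le1$, so $a_j/3\le g_\theta\le6a_j$. Raising $h_j$ to $a_j/3$ can therefore only move it closer to $g_\theta$, and $|\ln h-\ln g_\theta|\le\epsilon_j$. Using $a_j\epsilon_j^2=\theta$,
\[
\frac{g^2}h+h\le2g_\theta\cosh\epsilon_j\le2g_\theta(1+\epsilon_j^2)\le2g+14\theta .
\]
On $W$ the left side is at most $2/\theta$. Hence $P(g^2/h)+Ph\le2Pg+16\theta$.

Let $z_j$ be the least positive multiple of $\theta^2$ that is at least $P_{V_j}h$. Then $z_j\le1$ and
\[
Z\le Ph+(J+1)\theta^2\le Ph+\theta\le2 .
\]
This defines an expert in $\cE$ for which $h$ is admissible. By the AM--GM inequality,
\[
Z\cdot P(g^2/h)\le(Pg+9\theta)^2\le(Pg)^2+60\theta ,
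\]
as claimed.\qed

\subsection{Proof of Lemma~\ref{lem:binary}}

Fix $\epsilon$ and a list of $N$ points. Let $g\in\cG$ arise from $\nu$, and put $f=g^2$, so that $f(x)=\Pr_{F\sim\nu}(x\in F)$. The indicator of a union of $r$ independent draws from $\nu$ has mean
\[
\phi_r(f)=1-(1-f)^r .
\]
By Hoeffding's inequality and a union bound, some average of $M=O(\epsilon^{-2}\ln(2N))$ such indicators is within $\epsilon/16$ of $\phi_r(f)$ on the whole list. The code of $g$ records the traces of these $M$ unions on the list, for each $r\in\{1,2,4,\dots,m\}$.

All these sets are $m$-fold unions. By the Sauer--Shelah lemma, they have at most $(N+1)^{u_m\wedge n}$ possible traces. The logarithm of the number of codes is thus at most
\[
(2J+1)\,M\,(u_m\wedge n)\ln(2N)\le CJ(u_m\wedge n)\,\epsilon^{-2}\ln^2(2N).
\]

Suppose that $g$ and $g'$ have the same code, and put $f'=g'^2$. Consider a point of the list, where we may assume $f\ge f'$. If $f\le\theta^2$, then $g_\theta=g'_\theta$ there. Otherwise there is a power of two $r\le m$ with $1/2<rf\le1$. The derivative of $\phi_r$ is at least $r/e$ on $[0,1/r]$, and $\phi_r(f)-\phi_r(f')\le\epsilon/8$. Hence $f-f'\le e\epsilon f/4$, and
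\[
0\le\ln g_\theta-\ln g'_\theta\le-\tfrac12\ln(1-e\epsilon/4)\le\epsilon ,
\]
as required.\qed

\section{Proof of Lemma~\ref{lem:kmeans}}

Fix $\epsilon\in[\sqrt\theta,1]$ and a list of $N$ points, and put $\delta=\epsilon/8$. We borrow two tools from the construction of coresets: terminal embeddings \citep{huang2020}, and sampling within balls around a few anchor points \citep{chen2009}. Here the objects being sampled are the sets of centers.

\paragraph{Step 1: reducing the dimension.}
By Theorem~1.1 of \citet{narayanan2019}, there is a map $\Pi:\reals^d\to\reals^D$ with $D=O(\epsilon^{-2}\ln(2N))$ such that
\[
\|x-y\|\le\|\Pi(x)-\Pi(y)\|\le(1+\epsilon/4)\|x-y\|
\]
for all $x$ in the list and all $y\in\reals^d$. Fix one such map. From now on, we replace the points of the list and all centers by their images. These lie in a fixed ball of radius $2$. Let $g\in\cG$ arise from $\nu$, and define in the image space
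\[
\gamma(x)=\big(\E_{Q\sim\nu}\,\dist^2(x,Q)\big)^{1/2},\qquad\gamma_\theta=\gamma\vee\theta .
\]
On the list, $\gamma\le2$ and $0\le\ln\gamma_\theta-\ln g_\theta\le\epsilon/4$.

\paragraph{Step 2: choosing anchors.}
For each $a\in\{\theta,2\theta,4\theta,\dots,2\}$, let $S_a$ be a maximal subset of $\{x\text{ in the list}:\gamma(x)\le a\}$ with pairwise distances greater than $4a$. By Markov's inequality, each $z\in S_a$ is within $2a$ of $Q$ with probability at least $3/4$. A single center is within $2a$ of at most one point of $S_a$. Hence $|S_a|\le4k/3$.

For a point $x$ of the list, let $a(x)$ be the least scale $a$ at which $x$ is within $4a$ of $S_a$. Let $z(x)$ be the first point of that set within this distance. Both are determined by the sets $S_a$, and maximality gives $a(x)\le2\gamma_\theta(x)$. Define
\[
Y_Q(x)=\dist^2(x,Q)-\dist^2(z(x),Q),\qquad\text{so that}\qquad\E Y_Q(x)=\gamma^2(x)-\gamma^2(z(x)).
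\]
With $a=a(x)$, the triangle inequality gives $|Y_Q(x)|\le4a\,(2\,\dist(z(x),Q)+4a)$. Since $\gamma(z(x))\le a$,
\[
\big(\E Y_Q^2(x)\big)^{1/2}\le24a^2\le96\,\gamma_\theta^2(x).
\]

\paragraph{Step 3: sampling the centers.}
Draw an odd number $O(\ln(2N))$ of groups, each consisting of $O(\delta^{-2})$ independent samples $Q\sim\nu$. By Chebyshev's inequality, the mean of $Y_Q(x)$ over one group is within $\delta\gamma_\theta^2(x)$ of $\E Y_Q(x)$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, there is an outcome for which the median of the group means has this accuracy at all $N$ points. Fix such an outcome.

Move every sampled center to the nearest point of a fixed $(\delta\theta^2/16)$-net of the ball of radius $2$. The net can be chosen of size $\exp(O(DJ))$. All distances are at most $4$, so each $Y_Q(x)$ changes by at most $\delta\theta^2$, and so does the median.

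\paragraph{Step 4: the code.}
Record the sets $S_a$, the values $\gamma^2(z)$ for $z\in\bigcup_aS_a$ rounded to multiples of $\delta\theta^2$, and the rounded samples. The logarithm of the number of codes is at most
\[
CkJ\big(J+\ln(2N)\big)+C\epsilon^{-2}\ln(2N)\cdot kDJ\le CkJ^2\epsilon^{-4}\ln^2(2N).
\]
Let $\hat f(x)$ be the recorded value of $\gamma^2(z(x))$ plus the median computed from the rounded samples. This number depends only on the code, and it is within $3\delta\gamma_\theta^2(x)$ of $\gamma^2(x)$. Thus
\[
(1-3\delta)\gamma_\theta^2\le\hat f\vee\theta^2\le(1+3\delta)\gamma_\theta^2 .
\]
If $g$ and $g'$ have the same code, then by Step 1,
\[
|\ln g_\theta-\ln g'_\theta|\le\frac12\ln\frac{1+3\delta}{1-3\delta}+\frac\epsilon4\le4\delta+\frac\epsilon4\le\epsilon
\]
on the whole list.\qed

\end{document}
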